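# A Short Proof That Automatic Families Are Automatically Learnable with Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kinber and Stephan proved that negative counterexamples make every automatic family automatically learnable, both iteratively and with memory bounded by the longest datum seen. Their proof uses two algorithms and thirteen invariants. We obtain both statements from one algorithm with three update rules, verified by one invariant and one pumping argument. The algorithm meets the two memory restrictions simultaneously, and its memory bound depends on the positive data alone.

**Keywords:** Inductive Inference; Automatic Families; Iterative Learning; Memory Limitations; Negative Counterexamples.

## 1 Introduction

In learning in the limit [Gol67], a learner reads an enumeration of an unknown language and must eventually settle on a correct index for it. A learner with little memory has to discard most of what it reads, and a discarded word may never appear again. This paper gives a simple way to account for discarded words when the learner's conjectures are answered by negative counterexamples.

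### 1.1 Automatic Inductive Inference and Memory Limitations

Jain, Luo and Stephan [JLS12] studied the setting in which finite automata describe both the family to be learnt and the update function of the learner. Two restrictions on memory are relevant here. An *iterative* learner [Wie76] retains only its current hypothesis. A learner with *word-size* memory retains a string that is at most a constant longer than the longest datum seen. From positive data alone, automatic learners fail even on some automatic families that recursive learners can learn [JLS12].

### 1.2 Inference with Negative Counterexamples

In the model of Jain and Kinber [JK08], each conjecture also serves as a subset query in the sense of Angluin [Ang88]. If the conjectured language is not contained in the target, the learner receives a word witnessing this. Jain, Kinber and Stephan [JKS17, Theorem 14], in the journal version of [JK12], showed that with this feedback every automatic family has

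(a) an automatic iterative learner with a class preserving hypothesis space, and

(b) an automatic learner with word-size memory that uses the given indexing as its hypothesis space.

We know of no later simplification of their proof.

### 1.3 Contributions of This Paper

We give a short proof of (a) and (b) together (Theorem 6). Its outline is taken from the proof of (a) in [JKS17]. The learner scans the indices, keeps an index $\alpha$ of a verified subset of the target, and suspends the scan at a bound obtained by pumping. It is made iterative by padding its hypothesis with its memory.

What is new is the rule that limits the scan. The learner keeps a counter $n$, the largest *charge* of any datum so far. A datum $x$ is charged

$$\min(\{|x|,|\alpha|\}) \ \text{ if } x\in L_\alpha, \qquad\qquad |x| \ \text{ otherwise.}$$

This rule does three jobs. Charges are at most $|x|$, which bounds the memory. Once $\alpha$ is correct, charges are at most $|\alpha|$, which makes the memory converge. Finally, if all charges are at most $n$, then the target is a union of short words and of languages with short indices. It then has a short index itself (Proposition 5), so the scan reaches it.

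Table 1 compares the two proofs. The only result used as a tool is the standard closure of automatic relations under first-order definitions.

| | Proof in [JKS17] | Present proof |
|---|---|---|
| Update algorithms | two | one |
| Memory components | four in each algorithm | three |
| Invariants for correctness | seven for (a), six for (b) | $L_\alpha\subseteq L$ |
| Bounds on index length | two | one |
| Reduction to an infinite 1–1 indexing | used | not needed |
| Memory bound on inputs outside the class | by modifying the learner | immediate |
| Data counted in the memory bound | positive and negative | positive only |

Table 1. Ingredients of the two proofs.

## 2 Preliminaries

We write $\epsilon$ for the empty string, $|x|$ for the length of $x$, and $<_{ll}$ for the length-lexicographic order. The successor of $\beta$ in this order, among all strings over its alphabet, is $\mathrm{succ}(\beta)$. Note that $|\mathrm{succ}(\beta)|\le|\beta|+1$.

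The convolution $conv(x_1,\ldots,x_k)$ writes its arguments on parallel tracks and pads the shorter ones on the right. Its length is that of the longest argument. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. A number $n\in\mathbb N$ is represented by $0^n$. The order $<_{ll}$, the function $\mathrm{succ}$, and the comparisons $|x|\le|y|+c$ for fixed $c$ are automatic.

**Lemma 1 (Khoussainov and Nerode [KN95], Blumensath and Grädel [BG00]).** *Automatic relations are closed under first-order definitions.*

This expresses the closure of regular languages under Boolean operations and projection.

An *automatic family* $\mathcal L=\{L_\alpha:\alpha\in I\}$ consists of languages $L_\alpha\subseteq\Sigma^*$ indexed by a regular set $I\subseteq\Gamma^*$, such that the relation "$\alpha\in I$ and $x\in L_\alpha$" is automatic. Here $\Sigma$ and $\Gamma$ are finite alphabets. We assume $I\neq\emptyset$, as otherwise there is nothing to learn. By Lemma 1, the relations $L_\alpha\subseteq L_\beta$ and $L_\alpha=L_\beta$ are automatic.

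A *text* for $L$ is a sequence $T(0),T(1),\ldots$ over $L\cup\{\#\}$ in which every word of $L$ occurs. The symbol $\#\notin\Sigma$ marks a pause.

**Definition 2 (Based on [JK08, JKS17]).** Let an automatic family $\mathcal H=\{H_j:j\in J\}$ be given as hypothesis space.

(a) A *learner* $\mathbf M$ has an initial memory string $mem_0$ and an initial hypothesis $hyp_0\in J$. Given sequences $T,T'$ over $\Sigma^*\cup\{\#\}$, it computes further memory strings and hypotheses in $J$ by
$$(mem_{t+1},hyp_{t+1})=\mathbf M(mem_t,T(t),T'(t)).$$

(b) Let $T$ be a text for $L$. Then $T'$ is a *counterexample text* for $\mathbf M$ on $T$ if, for every $t$, we have $T'(t)=\#$ when $H_{hyp_t}\subseteq L$, and $T'(t)\in H_{hyp_t}-L$ otherwise.

(c) $\mathbf M$ **NCEx**-*learns* $\mathcal L$ if, for every $L\in\mathcal L$, every text $T$ for $L$ and every counterexample text for $\mathbf M$ on $T$, there is a $j$ with $H_j=L$ and $hyp_t=j$ for all sufficiently large $t$.

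**Definition 3 (Based on [Wie76, JLS12, JKS17]).** A learner is

(a) *automatic* if its update function is automatic;

(b) *iterative* if $mem_t=hyp_t$ for all $t$ and all inputs;

(c) *word-size memory bounded* if there is a constant $d$ such that, for all $t$ and all inputs, $|mem_t|\le d+\ell$. Here $\ell$ is the greatest length of a positive datum or counterexample received before time $t$, and $\ell=0$ if there is none.

**AutoNCIt** consists of the families **NCEx**-learnt by an automatic iterative learner. **AutoWordNCEx** consists of those **NCEx**-learnt by an automatic word-size memory bounded learner. The hypothesis space is *class preserving* if it contains exactly the languages of $\mathcal L$.

## 3 Negative Counterexamples

Fix an automatic family $\mathcal L=\{L_\alpha:\alpha\in I\}$. We first determine how far the learner has to scan.

**Definition 4.** A language $L$ is *$n$-covered* if, for every $x\in L$ with $|x|>n$, there is a $\gamma\in I$ with $|\gamma|\le n$ and $x\in L_\gamma\subseteq L$.

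The next proposition is a variant of the bounds on indices of finite languages [JOPS11] and of finite extensions [JKS17, Proposition 11(b)]. Its proof is the usual pumping argument for locally finite automatic relations; compare [KNRS07, Proposition 3.1].

**Proposition 5.** *There is a constant $c$ such that, for all $n$, every $n$-covered $L\in\mathcal L$ has an index of length at most $n+c$.*

**Proof.** Let $R$ be the set of all $conv(0^n,\delta)$ such that $\delta\in I$, the language $L_\delta$ is $n$-covered, and no $\gamma\in I$ with $\gamma<_{ll}\delta$ satisfies $L_\gamma=L_\delta$. These conditions are first-order, so some deterministic finite automaton accepts $R$. Let $c$ be its number of states.

Fix $n$. An $n$-covered language is a union of some of the finitely many sets $\{x\}$ with $|x|\le n$ and $L_\gamma$ with $|\gamma|\le n$. Hence $conv(0^n,\delta)\in R$ for only finitely many $\delta$. If one of them had $|\delta|>n+c$, the automaton would repeat a state after position $n$, where the first track contains only padding. Pumping this loop would give infinitely many $\delta$ for the same $n$, a contradiction. ∎

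We now prove the theorem of Jain, Kinber and Stephan. The last sentence of the statement is an addition to it.

**Theorem 6.** *Every automatic family $\mathcal L=\{L_\alpha:\alpha\in I\}$ belongs to*

(a) **AutoNCIt**, *with a class preserving hypothesis space, and*

(b) **AutoWordNCEx**, *with $(L_\alpha)_{\alpha\in I}$ itself as hypothesis space.*

*In both parts, on all inputs, the memory is at most a constant longer than the longest positive datum seen so far.*

**Proof.** It is convenient to scan all of $\Gamma^*$. Add a new letter $\bot$ to $\Gamma$, so that $\bot\notin I$, and put $L_\gamma=\emptyset$ for $\gamma\in\Gamma^*-I$. The class $\mathcal L$ is left unchanged. Fix a default index $\iota\in I$, choosing an index of $\emptyset$ if $\emptyset\in\mathcal L$. Let $\hat\gamma=\gamma$ for $\gamma\in I$, and $\hat\gamma=\iota$ otherwise. Then

$$L_\gamma\subseteq L_{\hat\gamma},\quad\text{with equality whenever } L_\gamma\in\mathcal L. \tag{1}$$

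Let $c$ be the constant of Proposition 5. The learner $\mathbf M$ has memory $s=conv(\alpha,\beta,0^n)$, where $\alpha,\beta\in\Gamma^*$. Here $\alpha$ is the current candidate, $\beta$ is the next string to be tested, and $n$ is the largest charge so far. Initially $\alpha=\bot$, $\beta=\epsilon$ and $n=0$.

We say that $\mathbf M$ *tests* $\beta$ if $|\beta|\le n+c$. In that case its hypothesis is $h(s)=\hat\beta$. Otherwise its hypothesis is $h(s)=\hat\alpha$.

**Update Algorithm of the learner M**

Input: memory $s=conv(\alpha,\beta,0^n)$, datum $x$, and the response $y$ to the hypothesis $h(s)$.

Output: memory $s'=conv(\alpha',\beta',0^{n'})$ and hypothesis $h(s')$.

1. If $|\beta|\le n+c$, $y=\#$ and $L_\beta\not\subseteq L_\alpha$, then $\alpha'=\beta$, else $\alpha'=\alpha$.
2. If $|\beta|\le n+c$, then $\beta'=\mathrm{succ}(\beta)$, else $\beta'=\beta$.
3. Let $n'=\max(\{n,k\})$, where the charge $k$ is $0$ if $x=\#$, is $\min(\{|x|,|\alpha|\})$ if $x\in L_\alpha$, and is $|x|$ otherwise.

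**End Update Algorithm**

The function $h$ and the three rules are first-order definable from automatic relations. So $\mathbf M$ is automatic.

*The memory bound.* Consider any input and any time, and let $m$ be the greatest length of a positive datum seen so far ($0$ if there is none). Rule 3 gives $n\le m$, and rule 2 then gives $|\beta|\le m+c+1$. The string $\alpha$ is $\bot$ or an earlier value of $\beta$. Hence $|s|\le m+c+1$.

Now run $\mathbf M$ on a text for $L\in\mathcal L$ with any counterexample text. By (1), if a test of $\beta$ is answered by $\#$, then $L_\beta\subseteq L$. Since $L_\bot=\emptyset$, rule 1 maintains the invariant

$$L_\alpha\subseteq L. \tag{2}$$

*Some index of $L$ is tested.* The counter $n$ never decreases. We first show that some index $\delta\in I$ of $L$ satisfies $|\delta|\le n+c$ from some time on. If $n$ is unbounded, any index of $L$ will do. Otherwise, let $N$ be the final value of $n$. Each $x\in L$ appears in the text and is charged at most $N$. If $|x|>N$, this means that $x\in L_\alpha$ and $|\alpha|\le N$ for the candidate $\alpha$ held at that time. This $\alpha$ lies in $I$ because $L_\alpha\neq\emptyset$, and $L_\alpha\subseteq L$ by (2). So $L$ is $N$-covered, and Proposition 5 supplies $\delta$.

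By rule 2, the strings of $\Gamma^*$ are tested in length-lexicographic order and none is skipped. Once $|\delta|\le n+c$, the scan cannot pause at any $\beta\le_{ll}\delta$. Therefore $\delta$ is tested.

*The memory converges, and its hypothesis is correct.* The test of $\delta$ is answered by $\#$. Either rule 1 sets $\alpha'=\delta$, or $L=L_\delta\subseteq L_\alpha$ already holds. By (2), in both cases $L_\alpha=L$ after this step.

From then on $\alpha$ never changes, since every test answered by $\#$ has $L_\beta\subseteq L=L_\alpha$. Every later datum is charged at most $|\alpha|$, so $n$ converges. Only finitely many strings have length at most $n+c$, so the tests cease and $\beta$ converges. The memory thus reaches a final value $s$ with $h(s)=\hat\alpha$, and $L_{\hat\alpha}=L$ by (1). This proves (b).

For (a), let $J$ be the regular set of all $conv(\alpha,\beta,0^n)$ with $\alpha,\beta\in\Gamma^*$ and $n\in\mathbb N$, and put $H_s=L_{h(s)}$ for $s\in J$. This is an automatic family by Lemma 1. It is class preserving, since $h$ maps $J$ into $I$ and $h(conv(\bot,\beta,0^{|\beta|}))=\beta$ for every $\beta\in I$.

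Let the learner output its memory $s$ in place of $h(s)$. It is then automatic and iterative. It conjectures the same languages as $\mathbf M$, so it has the same counterexample texts and the same memory sequences. We have shown that these sequences obey the memory bound and, on texts for $L\in\mathcal L$, converge to an $s$ with $H_s=L$. ∎

## 4 Conclusions

Both parts of the theorem of Jain, Kinber and Stephan follow from a single algorithm, read with two hypothesis spaces. Its memory converges and is bounded by the positive data, so iterative learning and word-size memory can be required together at no loss.

The algorithm uses the response $y$ only to check whether $y=\#$. Theorem 6 therefore remains true if the teacher merely reports whether the conjectured language is a subset of the target.
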